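\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sm}{\mathrm{Sm}_\Theta(I)}
\newcommand{\Bd}{\mathrm{B}_\Theta(I)}
\newcommand{\Ct}{\mathrm{C}_\Theta(I)}
\newcommand{\D}{\mathrm{D}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\At}{\widetilde{\mathsf{A}}}
\newcommand{\Bt}{\widetilde{\mathsf{B}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
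\newcommand{\bxi}{\boldsymbol{\xi}}

\title{A tridiagonal model matching all $\ast$-moments of non-autonomous linear ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ast$-Lanczos algorithm of Giscard and Pozza associates with a non-autonomous linear system an $n\times n$ tridiagonal matrix that reproduces its first $2n$ $\ast$-moments, provided that the coefficients are smooth and no breakdown occurs at any time. We prove that, on a compact time interval, this matrix can be bordered by one row and one column so that it stays tridiagonal and reproduces \emph{all} the $\ast$-moments, even if the next step of the algorithm would break down. For $n=1$ both hypotheses disappear: every $N\times N$ system with bounded measurable coefficients has a $2\times2$ model matching all its $\ast$-moments. For normalized data the entries of this model are $O(\sqrt{N\log N})$, which is optimal up to logarithmic factors. The new entries are bounded Volterra kernels, but they need not be continuous where the two time variables coincide. We show that this loss of regularity cannot be avoided in general.
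\end{abstract}

\section{Introduction}
Let $I$ be a compact interval of length $|I|>0$, and let $\At(t')$ be an $N\times N$ complex matrix whose entries are bounded Borel functions of $t'\in I$. Its time-ordered exponential is the absolutely continuous solution of
\begin{equation}\label{eq:ode}
\frac{d}{dt'}\mathsf{U}(t',t)=\At(t')\mathsf{U}(t',t),\qquad \mathsf{U}(t,t)=\Id,\qquad t'\ge t.
\end{equation}
Fix vectors with $\bw^H\bv=1$, and put $\A(t',t)=\At(t')\Theta(t'-t)$, with $\Theta$ the Heaviside function. The $j$th term of the Dyson series of $\bw^H\mathsf{U}\bv$ is a primitive of the \emph{$\ast$-moment} $\bw^H\A^{*j}\bv$, where $\ast$ is the Volterra composition. A small matrix with the same $\ast$-moments is therefore a model of \eqref{eq:ode}.

Giscard and Pozza \cite{GP23} obtained such models from their $\ast$-Lanczos algorithm. Their main result, the Matching Moment Property, says that the $n\times n$ tridiagonal output $\T_n$ reproduces the $\ast$-moments of orders $0,\dots,2n-1$. It needs $\At$ to be smooth and the algorithm to run without breakdown on the whole of $I$. Exactness requires $n=N$ in general, and the error bound for $n<N$ involves the entries of $\T_n$, for which no a priori estimate is given.

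We prove that one further row and column always suffice (Theorem~\ref{thm:main}). Whenever $\T_n$ is available, it is the leading block of a tridiagonal matrix of size $n+1$ that matches the $\ast$-moments of \emph{every} order. The case $n=1$ needs neither smoothness nor any condition on breakdown. It gives an exact $2\times2$ model of every system \eqref{eq:ode}, with an a priori bound on the entries. The three new entries are bounded functions, continuous for $t'>t$ if $\At$ is continuous. Unlike the coefficients in \cite{GP23}, they need not have limits on the diagonal $t'=t$. This is unavoidable: if an $n\times n$ matrix of bounded kernels has a limit at a single diagonal point, where $\At$ is continuous and a Hankel determinant is nonzero, then it cannot match the first $2n+1$ $\ast$-moments (Proposition~\ref{prop:rigid}).

\subsection{Existing approaches: Scope and limits}
The expression of $\mathsf{U}$ through a $\ast$-resolvent and path-sum continued fractions comes from \cite{GLTJ}. The inverses required by the $\ast$-Lanczos algorithm were constructed in \cite{GP20}. In \cite{GP21} its coefficients were shown to be smooth as long as the ordinary Lanczos algorithm does not break down on any of the matrices $\At(\rho)$, $\rho\in I$. Foundations for the $\ast$-product of distributions are given in \cite{RBG}.

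Later work has kept the count $2n$. The tensor Lanczos method of Cipolla, Pozza, Redivo-Zaglia and Van Buggenhout \cite[Theorem~2]{CPRV} matches $2n$ moments of a discretized problem, again in the absence of breakdown. Both \cite{GP23} and \cite{CPRV} suggest treating serious breakdowns by look-ahead, as in the time-independent case \cite{PTL}, where look-ahead gives up the tridiagonal form. Pozza \cite{P24} bounds the error of best $\ast$-polynomial approximation for analytic Hermitian matrices under a commutation hypothesis. Takahashi and del Campo \cite{TdC} tridiagonalize driven quantum systems by a different recurrence, which differentiates the Hamiltonian and in general needs a chain of length $N$ to be exact. We know of no earlier statement of exact $\ast$-moment matching with a size independent of $N$.

\subsection{Similarity of nests: Background}
A constant $n\times n$ matrix generates a moment sequence whose Hankel matrices have rank at most $n$; see, e.g., \cite{GL}. For Volterra operators there is reason to doubt that size is a comparable obstruction. By the similarity theorems of Larson \cite{Lar} and Davidson \cite{Dav} for continuous nests, there is a bounded invertible map from $L^2(I,\mathbb{C}^N)$ onto $L^2(I)$ that is causal and has a causal inverse. Conjugation by this map turns a matrix Volterra kernel into a scalar square-integrable one.

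That observation is the idea behind the present work, and it would already give exact models with square-integrable entries. It supplies neither formulas nor pointwise bounds, and we do not use it in the proofs. We build bounded kernels directly from a Whitney-type partition of the half-plane $t'>t$, related in spirit to the one-sided reproducing formulas of Rychkov \cite{Ry}, and from the wavelets of Daubechies \cite{Dau}. The last row and column of our matrix play the part of a \emph{terminator} in the recursion method of many-body physics \cite{VM}.

\subsection{Outline}
Section~\ref{sec:prod} fixes the notation. Section~\ref{sec:build} states the main result, Theorem~\ref{thm:main}, and the scalar representation on which it rests, Theorem~\ref{thm:scalar}. Their proofs occupy Sections~\ref{sec:scalar} and~\ref{sec:tail}. Section~\ref{sec:prop} treats models built from finitely many $\ast$-moments, breakdown, and optimality. Examples follow in Section~\ref{sec:ex}, and Sections~\ref{sec:num} and~\ref{sec:conc} contain closing comments.

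\section{The completed tridiagonal matrix}
\subsection{The $\ast$-product and classes of kernels}\label{sec:prod}
Norms of vectors are Euclidean and norms of matrices are spectral. The letter $c$ denotes positive absolute constants that may change from line to line. We set
\[
C:=\sup_{t'\in I}\|\At(t')\|,\qquad \kappa:=\|\bv\|\,\|\bw\|\ge1 .
\]

Let $\Bd$ be the set of bounded Borel functions $f(t',t)$ on $I^2$ that vanish for $t'<t$. We call them \emph{kernels}, and identities between them are meant for all $t'>t$. Let $\Ct$ consist of the kernels that are continuous on $\{t'>t\}$, and let $\Sm$ consist of the kernels $\tilde f(t',t)\Theta(t'-t)$ with $\tilde f$ smooth on $I^2$. Each of the classes $\Sm\subset\Ct\subset\Bd$ is closed under the associative product
\[
(f*g)(t',t):=\int_t^{t'}f(t',\tau)g(\tau,t)\,d\tau,\qquad t'>t,
\]
which extends to matrices in the usual way. The unit is the Dirac distribution $1_*=\delta(t'-t)$. Since $\Theta^{*j}=(t'-t)^{j-1}\Theta/(j-1)!$, the $\ast$-resolvent $\mathsf{R}_*(\mathsf{X})=\sum_{j\ge0}\mathsf{X}^{*j}$ of a square matrix of kernels converges. The Dyson series reads $\mathsf{U}=\Theta*\mathsf{R}_*(\A)$.

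For the $\ast$-Lanczos recurrences we also need the algebra $\D(I)$ generated by $\Sm$ and $\delta'=\Theta^{*-1}$; see \cite{GP23,RBG}. Write $\delta^{(k)}=(\delta')^{*k}$ for $k\in\mathbb{Z}$, and define the elements of order at most $k$ by
\[
\D_k:=\Sm*\delta^{(k+1)}.
\]
Then $\delta^{(k)}\in\D_k$ and $\D_{-1}=\Sm$. The set $\D_0$ consists of the sums $\tilde f(t')\delta+g$ with $\tilde f$ smooth and $g\in\Sm$, so multiplication by its elements on either side preserves $\Ct$. By the fundamental theorem of calculus, $\Theta*\Sm$ and $\D_{-2}=\Sm*\Theta$ both equal the set of smooth kernels vanishing on the diagonal, and this set contains $\Sm*\Sm$. Hence $\delta^{(k)}*\Sm=\Sm*\delta^{(k)}$ for every $k$, and
\begin{equation}\label{eq:order}
\D_k*\D_l\subset\D_{k+l}.
\end{equation}

\subsection{Completing the $\ast$-Lanczos process}\label{sec:build}
The algorithm of \cite{GP23} starts from $\bv_0=\bv1_*$, $\bw_0^H=\bw^H1_*$, $\bv_{-1}=\bw_{-1}=0$ and $\beta_0=0$. For $j=0,1,\dots$ it computes
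\begin{equation}\label{eq:rec}
\begin{aligned}
\alpha_j&=\bw_j^H*\A*\bv_j,\\
\bw_{j+1}^H&=\bw_j^H*\A-\alpha_j*\bw_j^H-\beta_j*\bw_{j-1}^H,\\
\widehat\bv_{j+1}&=\A*\bv_j-\bv_j*\alpha_j-\bv_{j-1},\\
\beta_{j+1}&=\bw_{j+1}^H*\A*\bv_j,\qquad \bv_{j+1}=\widehat\bv_{j+1}*\beta_{j+1}^{*-1}.
\end{aligned}
\end{equation}
The matrix $\T_n$ has diagonal $\alpha_0,\dots,\alpha_{n-1}$, subdiagonal $\beta_1,\dots,\beta_{n-1}$, and superdiagonal entries $1_*$. For $n\ge2$, the hypothesis under which it is constructed is
\[
\At\text{ is smooth, and }\ \frac{\partial\tilde\beta_j}{\partial t'}(t,t)\ne0\ \text{ for all }t\in I,\ j=1,\dots,n-1.\tag{$\mathrm{R}_n$}
\]
We use the following facts from \cite[Section~2.2 and Theorem~3.1]{GP23}; see also \cite{GP21}. Under $(\mathrm{R}_n)$, the inverses $\beta_1^{*-1},\dots,\beta_{n-1}^{*-1}$ exist and lie in $\Sm*\delta^{(3)}=\D_2$. Moreover, $\mathsf{V}_n=[\bv_0,\dots,\bv_{n-1}]$ and $\mathsf{W}_n=[\bw_0,\dots,\bw_{n-1}]$ satisfy
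\begin{equation}\label{eq:lanc}
\begin{aligned}
\mathsf{W}_n^H*\mathsf{V}_n&=\Id\,1_*, &\qquad \A*\mathsf{V}_n&=\mathsf{V}_n*\T_n+\widehat\bv_n\be_n^H,\\
\mathsf{W}_n^H*\A*\mathsf{V}_n&=\T_n, & \mathsf{W}_n^H*\A&=\T_n*\mathsf{W}_n^H+\be_n\bw_n^H.
\end{aligned}
\end{equation}
For $n=1$ nothing is inverted, and \eqref{eq:lanc} holds for every bounded measurable $\At$, with $\T_1=\alpha_0=\bw^H\A\bv$.

\begin{theorem}[Complete Matching Moment Property]\label{thm:main}
Let $\bw^H\bv=1$, and assume that either
\begin{enumerate}
\item[(a)] $n=1$ and $\At$ is bounded and measurable, or
\item[(b)] $n\ge2$ and $(\mathrm{R}_n)$ holds.
\end{enumerate}
Then there are $\widehat\alpha,\widehat\beta,\widehat\gamma\in\Bd$ such that the tridiagonal matrix
\begin{equation}\label{eq:That}
\widehat\T_{n+1}:=\begin{bmatrix}\T_n&\be_n\widehat\gamma\\ \widehat\beta\,\be_n^H&\widehat\alpha\end{bmatrix}
\end{equation}
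satisfies
\begin{equation}\label{eq:all}
\bw^H\A^{*j}\bv=\be_1^H\,\widehat\T_{n+1}^{*j}\,\be_1\qquad\text{for every }j\ge0.
\end{equation}
If $\At$ is continuous, the three new entries lie in $\Ct$. In case (a), all four entries of $\widehat\T_2$ are bounded in modulus by $c\,\kappa\,C\sqrt{N\log(2N)}$.
\end{theorem}

A closed walk from the first index needs at least $2n$ steps to visit the index $n+1$. Deleting the last row and column of \eqref{eq:That} thus leaves the orders $j\le2n-1$ unchanged, which recovers \cite[Theorem~2.2]{GP23}. In case (a), a Schur complement gives an exact continued fraction of depth two, whatever the value of $N$:
\begin{equation}\label{eq:cf}
\bw^H\mathsf{U}\bv=\Theta*\Big(1_*-\alpha_0-\widehat\gamma*(1_*-\widehat\alpha)^{*-1}*\widehat\beta\Big)^{*-1}.
\end{equation}

The theorem holds because the $\ast$-powers of a matrix can be generated by those of a single scalar kernel.

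\begin{theorem}\label{thm:scalar}
In each of the following cases there are a column $\bp$, a row $\bq^H$ and a scalar $\sigma$, with entries in $\Ct$, that have the stated properties.
\begin{enumerate}
\item[(i)] If $\At$ is bounded and measurable, then
\[
\Theta*\A^{*(k+1)}=\bp*\sigma^{*k}*\bq^H\qquad\text{for all }k\ge0,
\]
and $\|\bp\|\le c\,C\sqrt N$, $\|\bq\|\le c\sqrt N$, $|\sigma|\le c\,C\sqrt{N\log(2N)}$ everywhere.
\item[(ii)] If $\mathsf{K}$ is any square matrix with entries in $\Sm$, then
\[
\Theta^{*2}*\mathsf{K}^{*k}=\bp*\sigma^{*k}*\bq^H\qquad\text{for all }k\ge0.
\]
\end{enumerate}
\end{theorem}

Summing (i) over $k$ gives $\mathsf{U}=\Id\,\Theta+\bp*\mathsf{R}_*(\sigma)*\bq^H$. One scalar Volterra resolvent thus determines all the entries of $\mathsf{U}$, and it does so term by term in the Dyson series.

\begin{rem}
Case (a) of Theorem~\ref{thm:main} extends to integrable $\At$. Put $\omega=1+\|\At\|$ and let $s$ be a primitive of $\omega$. The map $f\mapsto\omega(t')f(s(t'),s(t))$ preserves $\ast$-products, and $\A$ is the image of a system on $s(I)$ with $C\le1$. Hence \eqref{eq:all} holds with a $2\times2$ matrix whose entries are bounded by $c\,\kappa\,\omega(t')\sqrt{N\log(2N)}$.
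\end{rem}

\subsection{Scalar representation through a dyadic partition}\label{sec:scalar}
To prove Theorem~\ref{thm:scalar}, we split $\Theta(t'-t)$ into products $f_\nu(t')g_\nu(t)$ whose factors have separated supports. The gap between the two supports leaves room to pass a whole vector through one scalar function, by means of orthogonal wavelets.

The indices are the pairs $\nu=(h,i)$, where $i\in\mathbb{Z}$ and the \emph{scale} $h=h_\nu\le|I|$ is an integer power of $2$. To each of them we attach three intervals,
\[
I_\nu^-=\big((i-11)h,(i-4)h\big),\quad I_\nu^0=\big((i-3)h,(i-2)h\big),\quad I_\nu^+=\big((i-1)h,(i+1)h\big).
\]
The intervals $I_\nu^0$ of a given scale are disjoint. For $\tau^-\in I_\nu^-$, $\tau^0\in I^0_\nu$ and $\tau^+\in I^+_\nu$,
\begin{equation}\label{eq:gaps}
h<\tau^0-\tau^-<9h,\qquad h<\tau^+-\tau^0<4h.
\end{equation}

\begin{lem}\label{lem:part}
There are functions $f_\nu,g_\nu$ on $\mathbb{R}$, bounded by $1$ in modulus, Lipschitz with constant $2/h_\nu$, and vanishing outside $I_\nu^+$ and $I_\nu^-$ respectively, such that for real $t',t$
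\[
\sum_\nu f_\nu(t')g_\nu(t)=\begin{cases}1,&0<t'-t\le|I|,\\0,&t'\le t.\end{cases}
\]
At each point only finitely many terms are nonzero.
\end{lem}
\begin{proof}
Let $\phi(x)=\max\{0,1-|x|\}$ and $\chi(x)=\min\{1,\max\{0,x-4\}\}$, and set
\[
S_h(t',t)=\sum_{i\in\mathbb{Z}}\phi(t'/h-i)\,\chi(i-t/h).
\]
Only indices with $|i-t'/h|<1$ contribute. Thus $S_h=0$ if $t'-t\le3h$, and $S_h=1$ if $t'-t\ge6h$. As a function of $t'$, the difference $S_h-S_{2h}$ is continuous and piecewise affine with knots in $h\mathbb{Z}$. It therefore equals $\sum_if_{(h,i)}(t')g_{(h,i)}(t)$, where
\[
f_{(h,i)}(t')=\phi(t'/h-i),\qquad g_{(h,i)}(t)=S_h(ih,t)-S_{2h}(ih,t).
\]
With $x=i-t/h$ we have
\[
g_{(h,i)}(t)=\begin{cases}\chi(x)-\chi(x/2),&i\text{ even},\\[2pt] \chi(x)-\frac12\chi\big(\frac{x-1}2\big)-\frac12\chi\big(\frac{x+1}2\big),&i\text{ odd}.\end{cases}
\]
This function vanishes unless $4<x<11$, and it has the required bounds. The sum over the scales telescopes to $\lim_{h\to0}S_h-S_{2h_0}$, where $h_0>|I|/2$ is the largest scale, and $S_{2h_0}=0$ for $t'-t\le|I|$. The last assertion follows from \eqref{eq:gaps}.
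\end{proof}

Fix two $N\times N$ matrix functions on $I$: a measurable $\Bt$ with $\|\Bt\|\le1$, and a Lipschitz $\mathsf{E}$. Put
\[
\eta:=\sup\|\mathsf{E}\|+|I|\operatorname{Lip}(\mathsf{E}).
\]
Extend $\Bt$ by zero, and $\mathsf{E}$ by its values at the endpoints, to all of $\mathbb{R}$. Let $\mathsf{F}$ be a primitive of $\Bt$. Assume for now that $N$ is a power of $2$, and put $M=2N$. For $\nu=(h,i)$ define the $N\times M$ and $M\times N$ matrices
\[
\Phi_\nu(t')=f_\nu(t')\begin{bmatrix}\dfrac{\mathsf{F}(t')-\mathsf{F}(ih)}{h}&\ \Id\end{bmatrix},\qquad
\Psi_\nu(t)=g_\nu(t)\begin{bmatrix}\Id\\[2pt] \dfrac{\mathsf{F}(ih)-\mathsf{F}(t)}{h}\end{bmatrix}.
\]
Both have norm at most $c$ and Lipschitz constant at most $c/h$. By Lemma~\ref{lem:part},
\begin{equation}\label{eq:repro}
\sum_\nu h_\nu\Phi_\nu(t')\Psi_\nu(t)=\big(\mathsf{F}(t')-\mathsf{F}(t)\big)\Theta(t'-t)\qquad\text{whenever }t'-t\le|I|.
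\end{equation}
At most two terms of each scale are nonzero, so the sum of the norms of the terms is at most $c|I|$. Define the $M\times M$ matrices
\begin{equation}\label{eq:G}
\mathsf{G}_{\nu\mu}:=\int_{\mathbb{R}}\Psi_\nu\,\mathsf{E}\,\Phi_\mu'\,d\tau=-\int_{\mathbb{R}}(\Psi_\nu\mathsf{E})'\,\Phi_\mu\,d\tau.
\end{equation}
They vanish unless $I_\nu^-\cap I_\mu^+\neq\emptyset$; in particular $\mathsf{G}_{\nu\nu}=0$. The first integral has norm at most $c\eta h_\nu/h_\mu$. Since $h_\nu\le|I|$, the second has norm at most $c\eta h_\mu/h_\nu$. Hence
\begin{equation}\label{eq:Gbound}
\|\mathsf{G}_{\nu\mu}\|\le c\,\eta\,\theta_{\nu\mu},\qquad \theta_{\nu\mu}:=\min\{h_\nu/h_\mu,\,h_\mu/h_\nu\}.
\end{equation}

\begin{lem}\label{lem:xi}
There are continuous functions $\bxi_\nu:\mathbb{R}\to\mathbb{R}^M$, vanishing outside $I_\nu^0$, such that $\|\bxi_\nu\|\le c\sqrt M$,
\begin{equation}\label{eq:orth}
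\int_{\mathbb{R}}\bxi_\nu\bxi_\mu^T\,d\tau=\begin{cases}h_\nu\Id,&\nu=\mu,\\0,&\nu\ne\mu,\end{cases}
\end{equation}
and, for all $t',t$,
\begin{equation}\label{eq:flat}
\big|\bxi_\nu(t')^T\mathsf{G}_{\nu\mu}\,\bxi_\mu(t)\big|\le c\,\eta\,\theta_{\nu\mu}\cdot\begin{cases}M&\text{always},\\ \sqrt{M\log M}&\text{if }\theta_{\nu\mu}\ge1/M.\end{cases}
\end{equation}
\end{lem}
\begin{proof}
There is a continuous, real, compactly supported orthonormal wavelet \cite{Dau}. After an integer translation and a normalized dyadic dilation, it gives a continuous $\psi$ supported in $[0,1]$ such that the functions $2^{k/2}\psi(2^kx-l)$, $k,l\in\mathbb{Z}$, are orthonormal. Completeness is not needed.

Let $\mathsf{H}$ be an $M\times M$ Hadamard matrix, so its entries are $\pm1$ and $\mathsf{H}\mathsf{H}^T=M\,\Id$. Let $\mathsf{H}_\nu$ be obtained by multiplying the rows of $\mathsf{H}$ by signs, to be chosen below. For $\nu=(h,i)$ put
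\[
\bxi_\nu(\tau)=\sum_{l=0}^{M-1}\psi\big(M(\tau/h-i+3)-l\big)\,\mathsf{H}_\nu\be_{l+1}.
\]
The scalar factors belonging to different pairs $(\nu,l)$ are orthogonal, and each has squared $L^2$ norm $h/M$. This proves \eqref{eq:orth}. At each $\tau$ at most one term is nonzero, which gives the bound on $\bxi_\nu$. It also shows that the left side of \eqref{eq:flat} is at most $c$ times the largest modulus of an entry of $\mathsf{H}_\nu^T\mathsf{G}_{\nu\mu}\mathsf{H}_\mu$. By \eqref{eq:Gbound}, the first bound in \eqref{eq:flat} holds for any signs.

For the second bound, call $\nu$ and $\mu$ \emph{neighbors} if $\theta_{\nu\mu}\ge1/M$ and one of $\mathsf{G}_{\nu\mu},\mathsf{G}_{\mu\nu}$ is nonzero. No index is its own neighbor. An index $\nu$ has at most $c(1+h_\nu/h')$ neighbors of scale $h'$, hence at most $cM$ in all. Enumerate the indices and choose the $\mathsf{H}_\nu$ one after the other.

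When the turn of $\nu$ comes, take its signs $\varepsilon_1,\dots,\varepsilon_M$ independently and uniformly at random. For an earlier neighbor $\mu$, each entry of $\mathsf{H}_\nu^T\mathsf{G}_{\nu\mu}\mathsf{H}_\mu$ or $\mathsf{H}_\mu^T\mathsf{G}_{\mu\nu}\mathsf{H}_\nu$ has the form $\sum_k\varepsilon_kz_k$, where $z\in\mathbb{C}^M$ is fixed and $\|z\|\le c\eta\theta_{\nu\mu}\sqrt M$. Hoeffding's inequality \cite{Hoe}, applied to real and imaginary parts, gives
\[
\Pr\Big(\Big|\sum_k\varepsilon_kz_k\Big|>s\|z\|\Big)\le4e^{-s^2/2}.
\]
There are at most $cM^3$ such entries. If $s$ is a large enough absolute multiple of $\sqrt{\log M}$, some choice of signs avoids all these events, and we fix it. Every pair of neighbors is handled when its later member is reached.
\end{proof}

\begin{lem}\label{lem:key}
For any $N$ and any $\Bt,\mathsf{E}$ as above, there are $\bp,\bq^H,\sigma$ with entries in $\Ct$ such that $\|\bp\|,\|\bq\|\le c\sqrt N$, $|\sigma|\le c\,\eta\sqrt{N\log(2N)}$, and
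\begin{equation}\label{eq:two}
\bp*\bq^H=\Theta*\big(\Bt(t')\Theta\big),\qquad \sigma*\bq^H=\bq^H*\big(\mathsf{E}(t')\Bt(t')\Theta\big).
\end{equation}
\end{lem}
\begin{proof}
We may assume that $N$ is a power of $2$: otherwise, pad $\Bt$ and $\mathsf{E}$ with zeros, and discard the additional components of $\bp$ and $\bq$ at the end. Define
\begin{gather*}
\bp(t',t)=\sum_\nu\Phi_\nu(t')\bxi_\nu(t),\qquad \bq^H(t',t)=\sum_\nu\bxi_\nu(t')^T\Psi_\nu(t),\\
\sigma(t',t)=\sum_{\nu,\mu}\bxi_\nu(t')^T\mathsf{G}_{\nu\mu}\,\bxi_\mu(t).
\end{gather*}

\emph{Bounds and continuity.} Fix $(t',t)$. In the first two series at most one term of each scale is nonzero. By \eqref{eq:gaps}, its scale satisfies $h<t'-t<9h$, which leaves at most four scales. So $\bp$ and $\bq$ vanish for $t'\le t$, have norm at most $c\sqrt M$, and are locally finite sums of continuous functions on $\{t'>t\}$.

In the series for $\sigma$, at most one term is nonzero for each pair of scales. For such a term $t'\in I_\nu^0$, $t\in I_\mu^0$, and there is a point $\tau\in I_\nu^-\cap I_\mu^+$. Applying \eqref{eq:gaps} to $t'-\tau$ and to $\tau-t$ yields
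\[
\max\{h_\nu,h_\mu\}<t'-t<13\max\{h_\nu,h_\mu\}.
\]
Thus every term vanishes for $t'\le t$, and for each $d\ge0$ there are at most eight nonzero terms with $\theta_{\nu\mu}=2^{-d}$. By \eqref{eq:flat}, the sum of the moduli of all terms is at most
\[
c\,\eta\Big(\sqrt{M\log M}\sum_{d\ge0}2^{-d}+M\sum_{2^d>M}2^{-d}\Big)\le c\,\eta\sqrt{M\log M}.
\]
On a compact subset of $\{t'>t\}$, only finitely many terms with $d\le d_0$ occur, and the other terms add up to at most $c\eta M2^{-d_0}$. The series converges uniformly there, so $\sigma\in\Ct$.

\emph{The first identity.} Let $t'>t$ in $I$. All three series converge absolutely with uniformly bounded sums, so their $\ast$-products can be computed term by term. Each term vanishes when its first argument does not exceed its second, so each integral over $(t,t')$ can be taken over $\mathbb{R}$. From \eqref{eq:orth} and \eqref{eq:repro},
\[
(\bp*\bq^H)(t',t)=\sum_\nu h_\nu\Phi_\nu(t')\Psi_\nu(t)=\int_t^{t'}\Bt(\tau)\,d\tau .
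\]

\emph{The second identity.} In the same way,
\[
(\sigma*\bq^H)(t',t)=\sum_\nu\bxi_\nu(t')^T\sum_\mu h_\mu\mathsf{G}_{\nu\mu}\Psi_\mu(t).
\]
Only indices with $t'\in I_\nu^0$ matter. For these, every $\tau\in I^-_\nu$ satisfies $\tau<t'$, so \eqref{eq:repro} is valid at $(\tau,t)$. We use the second expression in \eqref{eq:G}, dominated convergence, and an integration by parts:
\[
\sum_\mu h_\mu\mathsf{G}_{\nu\mu}\Psi_\mu(t)
=-\int_t^{t'}(\Psi_\nu\mathsf{E})'(\tau)\big(\mathsf{F}(\tau)-\mathsf{F}(t)\big)\,d\tau
=\int_t^{t'}\Psi_\nu(\tau)\mathsf{E}(\tau)\Bt(\tau)\,d\tau.
\]
There is no boundary term at $t'$ because $\Psi_\nu(t')=0$. Multiplying by $\bxi_\nu(t')^T$ and summing over $\nu$ gives $\int_t^{t'}\bq^H(t',\tau)\mathsf{E}(\tau)\Bt(\tau)\,d\tau$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
(i) We may assume $C>0$. Apply Lemma~\ref{lem:key} with $\Bt=\At/C$ and $\mathsf{E}=\Id$, and multiply $\bp$ and $\sigma$ by $C$. Then $\bp*\bq^H=\Theta*\A$ and $\sigma*\bq^H=\bq^H*\A$. Hence
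\[
\bp*\sigma^{*k}*\bq^H=\bp*\bq^H*\A^{*k}=\Theta*\A^{*(k+1)}.
\]

(ii) Write $\mathsf{K}=\widetilde{\mathsf{K}}(t',t)\Theta$ and put $\mathsf{E}(t')=\widetilde{\mathsf{K}}(t',t')$. The entries of $\mathsf{K}-\mathsf{E}(t')\Theta$ are smooth kernels vanishing on the diagonal. Therefore
\[
\mathsf{K}=\mathsf{E}(t')\Theta+\mathsf{L}*\Theta^{*2}
\]
for a matrix $\mathsf{L}$ over $\D_0$. Lemma~\ref{lem:key} with $\Bt=\Id$ provides $\bp,\bq^H,\sigma_0$ such that $\bp*\bq^H=\Id\,\Theta^{*2}$ and $\sigma_0*\bq^H=\bq^H*(\mathsf{E}(t')\Theta)$. The scalar $\sigma:=\sigma_0+\bq^H*\mathsf{L}*\bp$ lies in $\Ct$ and satisfies $\sigma*\bq^H=\bq^H*\mathsf{K}$. The conclusion follows as in (i).
\end{proof}

\subsection{Matching all $\ast$-moments through the tail}\label{sec:tail}
In either case of Theorem~\ref{thm:main}, put $\Pi:=\Id\,1_*-\mathsf{V}_n*\mathsf{W}_n^H$ and define the \emph{tail moments}
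\[
r_k:=\bw_n^H*(\Pi*\A*\Pi)^{*k}*\widehat\bv_n,\qquad k\ge0.
\]
Their definition does not involve an inverse of $\beta_n$.

\begin{lem}\label{lem:tail}
If $\widehat\alpha,\widehat\beta,\widehat\gamma\in\Bd$ satisfy $\widehat\gamma*\widehat\alpha^{*k}*\widehat\beta=r_k$ for all $k\ge0$, then \eqref{eq:all} holds.
\end{lem}
\begin{proof}
By \eqref{eq:lanc}, $\Pi$ is idempotent and
\[
\mathsf{S}:=\begin{bmatrix}\mathsf{W}_n^H\\ \Pi\end{bmatrix}*\A*\begin{bmatrix}\mathsf{V}_n&\Pi\end{bmatrix}
=\begin{bmatrix}\T_n&\be_n\bw_n^H\\ \widehat\bv_n\be_n^H&\Pi*\A*\Pi\end{bmatrix}.
\]
Since $\mathsf{V}_n*\mathsf{W}_n^H+\Pi*\Pi=\Id\,1_*$, the leading block of $\mathsf{S}^{*j}$ is $\mathsf{W}_n^H*\A^{*j}*\mathsf{V}_n$. Its first entry is $\bw^H\A^{*j}\bv$.

Expanding the block product expresses the same leading block as a sum of words in $\T_n$ and the matrices $\be_nr_k\be_n^H$. Each factor of the second kind records a passage into the second block, $k$ steps inside it, and a return. The leading block of $\widehat\T_{n+1}^{*j}$ is the same sum with $\widehat\gamma*\widehat\alpha^{*k}*\widehat\beta$ in place of $r_k$, so the two blocks agree.
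\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We may assume $C>0$. Here $\Pi=\mathsf{P}1_*$ with $\mathsf{P}=\Id-\bv\bw^H$, and $\|\mathsf{P}\|\le2\kappa$. Also $\bw_1^H=\bw^H\A\mathsf{P}$ and $\widehat\bv_1=\mathsf{P}\A\bv$. Thus
\[
r_k=\bw^H\A*(\mathsf{P}\A)^{*(k+1)}\bv=\bw^H\At(t')\,\big(\Theta*(\mathsf{P}\A)^{*(k+1)}\big)\,\bv.
\]
Apply Theorem~\ref{thm:scalar}(i) to $\mathsf{P}\At$, whose norm is at most $2\kappa C$, and set
\[
\widehat\alpha=\sigma,\qquad \widehat\beta=C\|\bw\|\;\bq^H\bv,\qquad \widehat\gamma=\frac{\bw^H\At(t')\,\bp}{C\|\bw\|}.
\]
Lemma~\ref{lem:tail} gives \eqref{eq:all}. We have $|\alpha_0|\le\kappa C$, $|\widehat\beta|,|\widehat\gamma|\le c\kappa C\sqrt N$, and $|\widehat\alpha|\le c\kappa C\sqrt{N\log(2N)}$. The kernels $\widehat\alpha,\widehat\beta$ lie in $\Ct$, and so does $\widehat\gamma$ if $\At$ is continuous.

(b) We count orders in \eqref{eq:rec}, using \eqref{eq:order} and $\beta_j^{*-1}\in\D_2$ for $j<n$. Induction on $j=0,\dots,n-1$ gives, entrywise,
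\[
\bv_j\in\D_j,\quad \alpha_j\in\D_{-1},\quad \bw_{j+1}^H\in\D_{-j-1},\quad \widehat\bv_{j+1}\in\D_{j-1},\quad \beta_{j+1}\in\D_{-2}.
\]
In particular, $\Pi=\Id\,1_*-\sum_{j<n}\bv_j*\bw_j^H$ has entries in $\D_0$. Put
\[
\by^H=\bw_n^H*\delta^{(n)},\qquad \bx=\delta^{(2-n)}*\widehat\bv_n,\qquad \mathsf{K}=\delta^{(2-n)}*\Pi*\A*\Pi*\delta^{(n-2)}.
\]
The entries of $\by^H$ and $\bx$ lie in $\D_0$, those of $\mathsf{K}$ lie in $\D_{-1}=\Sm$, and
\[
r_k=\by^H*\Theta^{*2}*\mathsf{K}^{*k}*\bx.
\]
Take $\bp,\bq^H,\sigma$ from Theorem~\ref{thm:scalar}(ii). Then $\widehat\alpha=\sigma$, $\widehat\beta=\bq^H*\bx$ and $\widehat\gamma=\by^H*\bp$ lie in $\Ct$ and satisfy the hypothesis of Lemma~\ref{lem:tail}.
\end{proof}

\section{Convergence, breakdown, and optimality}\label{sec:prop}
\subsection{Models built from finitely many $\ast$-moments}
The exact model uses the whole of $\At$. For smooth systems there are also $2\times2$ models that use only finitely many $\ast$-moments, as $\T_n$ does.

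For a square matrix $\mathsf{X}$ of kernels, and $\mathsf{P}=\Id-\bv\bw^H$, put $\ell_j(\mathsf{X}):=\bw^H\mathsf{X}*(\mathsf{P}\mathsf{X})^{*(j-1)}\bv$. When $\mathsf{X}$ is a model, we take $\bv=\bw=\be_1$ in this definition. Inserting $\Id=\bv\bw^H+\mathsf{P}$ between consecutive factors gives
\begin{equation}\label{eq:renew}
\bw^H\mathsf{X}^{*j}\bv=\sum_{j_1+\dots+j_s=j}\ell_{j_1}(\mathsf{X})*\dots*\ell_{j_s}(\mathsf{X}),\qquad j\ge1,
\end{equation}
a sum over the $2^{j-1}$ compositions of $j$. So $\ell_1,\dots,\ell_m$ and the $\ast$-moments of orders $1,\dots,m$ determine each other.

\begin{prop}\label{prop:finite}
Let $\At$ be smooth, $\bw^H\bv=1$ and $m\ge2$. There is a $2\times2$ matrix $\T$ over $\Ct$ that depends on $\A,\bv,\bw$ only through the $\ast$-moments of orders at most $m$, matches these $\ast$-moments, and satisfies, for $t'>t$,
\[
\big|\bw^H\mathsf{U}(t',t)\bv-\big(\Theta*\mathsf{R}_*(\T)_{1,1}\big)(t',t)\big|\le\frac{\big(4\kappa C(t'-t)\big)^{m+1}}{(m+1)!}\,e^{4\kappa C(t'-t)}.
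\]
\end{prop}
\begin{proof}
Write $\ell_j=\ell_j(\A)\in\D_{-j}$. The row $\by^H=[\ell_2*\delta^{(2)},\dots,\ell_m*\delta^{(m)}]$ has entries in $\D_0$. Apply Theorem~\ref{thm:scalar}(ii) to $\mathsf{K}=\mathsf{Z}\Theta$, where $\mathsf{Z}$ is the lower shift matrix of size $m-1$, and put
\[
\T=\begin{bmatrix}\ell_1&\by^H*\bp\\ \bq^H\be_1&\sigma\end{bmatrix}.
\]
Then $\ell_{k+2}(\T)=(\by^H\mathsf{Z}^k\be_1)*\Theta^{*(k+2)}$. Hence $\ell_j(\T)=\ell_j$ for $j\le m$, and $\ell_j(\T)=0$ for $j>m$. By \eqref{eq:renew}, the $j$th $\ast$-moments of $\A$ and $\T$ differ by the terms whose composition has a part larger than $m$. There are none for $j\le m$. Since $|\ell_j|\le(2\kappa C)^j\Theta^{*j}$, the difference is at most $(4\kappa C)^j\Theta^{*j}$ in modulus for $j>m$. Multiply by $\Theta$ on the left and sum over $j>m$.
\end{proof}

For $m=2n-1$ this bound has the factorial decay of \cite[Proposition~3.2]{GP23}, which is also that of a truncated Dyson series. It involves neither the entries of the model nor a hypothesis on breakdown.

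\subsection{Breakdown and continuity on the diagonal}
Theorem~\ref{thm:main} puts no condition on $\beta_n$. One may therefore run the $\ast$-Lanczos algorithm until the first $\beta_n$ that violates $(\mathrm{R}_{n+1})$, and then finish exactly with one more row and column. This covers a serious breakdown as well as a failure at isolated times.

Neither the additional $\ast$-moments nor the cure of breakdown can be obtained in general with kernels that are continuous on the diagonal. The proof freezes time, as in \cite[Lemma~2.1]{GP21}. For $\rho\in I$ let
\[
\Delta_k(\rho):=\det\big[\bw^H\At(\rho)^{i+j}\bv\big]_{i,j=0}^{k-1}.
\]

\begin{prop}\label{prop:rigid}
Let $\At$ be continuous at $\rho$. Let $\T$ be an $n\times n$ matrix over $\Bd$ that has a limit as $(t',t)\to(\rho,\rho)$ with $t'>t$.
\begin{enumerate}
\item[(i)] If $\Delta_{n+1}(\rho)\ne0$, then $\be_1^H\T^{*j}\be_1\neq\bw^H\A^{*j}\bv$ for some $j\le2n$.
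\item[(ii)] If $\T$ is tridiagonal and $\Delta_k(\rho)=0\ne\Delta_l(\rho)$ for some $k<l$, then $\be_1^H\T^{*j}\be_1\neq\bw^H\A^{*j}\bv$ for some $j\le2l-2$, whatever the size $n$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\mathsf{J}$ be the limit. For $j\ge1$, the matrix $\T^{*j}(t',t)$ is the integral of a product of $j$ values of $\T$ over a simplex of volume $(t'-t)^{j-1}/(j-1)!$. Divided by this volume, it tends to $\mathsf{J}^j$. The same argument applies to $\A$. If the $j$th $\ast$-moments agree, it follows that $\be_1^H\mathsf{J}^j\be_1=\bw^H\At(\rho)^j\bv$.

Let $d_k$ be the Hankel determinant of order $k$ of the sequence $\be_1^H\mathsf{J}^j\be_1$. The Hankel matrix factors through $\mathbb{C}^n$ as a product of two Krylov matrices, so $d_k=0$ for $k>n$. This proves (i). If $\mathsf{J}$ is tridiagonal, the Krylov matrices are triangular, and
\[
d_k=\prod_{i=1}^{k-1}\big(\mathsf{J}_{i,i+1}\mathsf{J}_{i+1,i}\big)^{k-i},\qquad k\le n.
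\]
Hence $d_k=0$ forces $d_l=0$ for all $l>k$, which proves (ii).
\end{proof}

The proposition also applies to $\T_n$, despite its entries $1_*$. Conjugation by the diagonal matrix with entries $\delta^{(0)},\dots,\delta^{(n-1)}$ preserves its $\ast$-moments and, by \eqref{eq:order}, turns it into a matrix over $\Sm$. The count $2n$ in \cite{GP23} is thus optimal for smooth kernels.

\subsection{The size of the entries}
The growth with $N$ in Theorem~\ref{thm:main}(a) cannot be removed. Taking $n=2$ below shows that the bound there is optimal up to a factor $O(\log^{3/2}N)$.

\begin{prop}\label{prop:lower}
Let $I=[0,3]$, $N\ge3$ and $\bv=\bw=\be_1$. There is a real symmetric, piecewise constant $\At$ of size $N$, with $C\le2$, such that every $n\times n$ matrix $\T$ over $\Bd$ matching the $\ast$-moments of orders at most $\lceil\log N\rceil$ satisfies
\[
n\,\max_{k,l}\,\sup|\T_{k,l}|\ge c\,\frac{\sqrt N}{\log N}.
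\]
\end{prop}
\begin{proof}
Put $d=N-1$ and $J_k=((k-1)/d,k/d)$ for $k=1,\dots,d$. Let $\bu(t)=\be_k\in\mathbb{R}^d$ on $J_k\cup(2+J_k)$, let $\bu=0$ elsewhere, and set
\[
\At=\begin{bmatrix}0&\bu^T\\ \bu&\Id\end{bmatrix},\qquad j=\lceil\log N\rceil\ge2.
\]
By \eqref{eq:renew}, $\ell_j(\T)=\ell_j(\A)$. The integral operator $\Lambda$ on $L^2(I)$ with this kernel is
\[
(\Lambda x)(t')=\int_0^{t'}\frac{(t'-\tau)^{j-2}}{(j-2)!}\,\bu(t')^T\bu(\tau)\Big(\int_0^\tau x\Big)\,d\tau.
\]
Let $x_k$ equal $\sqrt d$ on the left half of $J_k$, $-\sqrt d$ on its right half, and $0$ elsewhere. Let $y_k$ be $\sqrt d$ times the indicator of $2+J_k$. Both families are orthonormal. The primitive of $x_k$ is nonnegative, vanishes outside $J_k$, and has integral $d^{-3/2}/4$. Therefore the matrix $[\langle y_l,\Lambda x_k\rangle]$ is diagonal, with diagonal entries at least $1/(4d^2(j-2)!)\ge d^{-2}j^{-j}$. The singular value $s_d(\Lambda)$ is at least this large.

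On the other hand, $\Lambda$ is a product of contractions and $j$ copies of the integral operator $T$ with kernel $\T$. Horn's inequality \cite{Horn} states that $\prod_{i\le d}s_i(XY)\le\prod_{i\le d}s_i(X)s_i(Y)$ for compact operators. Together with the inequality of arithmetic and geometric means, it gives
\[
s_d(\Lambda)\le\Big(\prod_{i\le d}s_i(T)\Big)^{j/d}\le\big(\|T\|_{\mathrm{HS}}/\sqrt d\,\big)^{j},
\]
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Hence $\|T\|_{\mathrm{HS}}\ge\sqrt d\,d^{-2/j}/j\ge e^{-2}\sqrt d/j$. Finally, $\|T\|_{\mathrm{HS}}\le3n\max_{k,l}\sup|\T_{k,l}|$.
\end{proof}

\section{Examples}\label{sec:ex}
In both examples $\bv=\bw=\be_1$.

\begin{exm}[Serious breakdown for a constant matrix]
Let
\[
\At=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix}.
\]
The $j$th $\ast$-moment is $\Theta^{*j}$ if $3$ divides $j$, and zero otherwise. Thus $\beta_1=0$ although $\bw_1$ and $\widehat\bv_1$ are nonzero, and the $\ast$-Lanczos algorithm stops. Here $\Delta_2=0$ and $\Delta_3=-1$. By Proposition~\ref{prop:rigid}(ii), no tridiagonal matrix over $\Sm$, of any size, matches the orders $0,\dots,4$.

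The tail moments are $r_1=\Theta^{*3}$ and $r_k=0$ for $k\ne1$. The construction of Section~\ref{sec:tail} therefore produces bounded kernels with
\[
\widehat\gamma*\widehat\beta=0,\qquad \widehat\gamma*\widehat\alpha*\widehat\beta=\Theta^{*3},\qquad \widehat\gamma*\widehat\alpha^{*k}*\widehat\beta=0\quad(k\ge2).
\]
It passes the breakdown by using zero divisors of $\Ct$. Formula \eqref{eq:cf} becomes
\[
\mathsf{U}_{1,1}=\Theta*(1_*-\Theta^{*3})^{*-1}=\sum_{k\ge0}\frac{(t'-t)^{3k}}{(3k)!},
\]
which is the first entry of $\exp((t'-t)\At)$.
\end{exm}

\begin{exm}[Breakdown at one instant for a symmetric matrix]
On $I=[-1,1]$ let
\[
\At(t')=\begin{pmatrix}0&t'&t'^2\\t'&1&0\\t'^2&0&-1\end{pmatrix}.
\]
Then $\tilde\beta_1(t',t)=\int_t^{t'}(t'\tau+t'^2\tau^2)\,d\tau$. Its $t'$-derivative on the diagonal is $t^2+t^4$, so $(\mathrm{R}_2)$ fails at $t=0$. For $\rho\ne0$ the vector $\be_1$ is cyclic for the real symmetric matrix $\At(\rho)$, so $\Delta_3(\rho)>0$. No $2\times2$ matrix over $\Sm$ can therefore match the first five $\ast$-moments. Theorem~\ref{thm:main} gives a $2\times2$ matrix over $\Ct$ that matches all of them on the whole of $I$. By Proposition~\ref{prop:rigid}(i), it has no limit at any point $(\rho,\rho)$ with $\rho\neq0$.
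\end{exm}

\section{Outlook: Numerical aspects}\label{sec:num}
The $2\times2$ model of Theorem~\ref{thm:main}(a) is assembled from the one-dimensional integrals \eqref{eq:G}. It uses no $\ast$-inverse and no derivative of $\At$. The only step that is not given by a formula is the choice of signs in Lemma~\ref{lem:xi}. If all signs are taken positive, every identity remains valid, and $\sqrt{N\log(2N)}$ is replaced by $N$ in the bounds.

We claim no reduction of computational cost. The function $\bxi_\nu$ oscillates at the scale $h_\nu/M$, so the dimension of the system reappears as fine structure in time. Whether a discretization can exploit the sparse coupling between the indices $\nu$ is left open.

\section{Conclusion}\label{sec:conc}
On a compact interval, every tridiagonal matrix produced by the $\ast$-Lanczos algorithm under $(\mathrm{R}_n)$ can be completed by three bounded kernels to one that matches all $\ast$-moments. Completing at the first step gives an exact $2\times2$ model for any bounded measurable coefficient matrix, with entries whose worst-case size is optimal up to logarithmic factors. The limit of $2n$ matched $\ast$-moments and the obstruction of serious breakdown persist for kernels that are continuous on the diagonal, and both disappear for bounded kernels.

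\end{document}
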